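# Sharp resolution limits for inclusions in current density impedance imaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the magnitude of one current density locates the interfaces of a piecewise constant conductivity. The number, shapes and values of the pieces are unknown. We assume a priori bounds on the values and jumps, separated $C^\beta$ interfaces with $\beta>1$ not an integer, and an electric field bounded away from zero on the interfaces and on the boundary. Every interface has points across which the data do not jump. We nevertheless prove a global stability estimate, with an optimal modulus. From $n$ point values with Gaussian noise, and for a sufficiently large a priori bound, the minimax Hausdorff error is of order $n^{-1/2}\log n$ in the plane, for every $\beta$, and $(\log n/n)^{\beta/(2\beta+d-2)}$ in dimension $d\ge3$. This rate is attained by near-minimizers of a physics-informed neural network loss with a multiscale misfit, a shape penalty and exactly evaluated integrals. When $\beta>2$ and the invisible points are nondegenerate, we also find the resolution at each point of the interface, up to logarithms. It undergoes a transition at $\beta=5$.

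## 1. Introduction

Boundary measurements locate a conductivity inclusion very poorly. Even with the full Dirichlet-to-Neumann map, the best stability estimate is logarithmic [2, 4]. Current density impedance imaging (CDII) was designed to do better. One voltage is applied, and the magnitude $a=\gamma|\nabla u|$ of the current is measured inside the body. A typical target, such as a tumor, is a region with a sharp boundary. It is therefore natural to ask how well CDII resolves that boundary.

Uniqueness from one magnitude was proved in [19], and in the presence of perfectly conducting or insulating inclusions in [18]. Stability has been studied for regular conductivities. The estimate of [16] is local and assumes high Sobolev regularity. That of [17] assumes $C^{1,\alpha}$ conductivities. The global conductivity estimate of [15] assumes $C^2$ conductivities and conditions on the level sets. For discontinuous conductivities, Kim, Kwon, Seo and Yoon [11] proved that *two* magnitudes determine the edges. We know of no quantitative result on the edges from one magnitude.

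Neural network methods for CDII were proposed by Jin, Li and Lu [10] and by Duan, Jiao, Lu and Yang [6]. The latter use physics-informed neural networks (PINNs) [21] with noisy point samples. They bound the excess loss for smooth conductivities and leave the error in the conductivity open. Their experiments include discontinuous conductivities, and they observe that the error concentrates on the interface. Their sampling model and this observation are our starting point.

The difficulty is that the jump of $a$ across an interface is proportional to the square of the tangential field. The voltage has a maximum and a minimum on every closed interface, so there are always points where the data have no jump. We call them *poles*. Near a pole, edge detection is weak, and the interface must be inferred in part from the way it bends the current.

We prove the following for the classes of Definitions 2.1 and 2.2: piecewise constant conductivities with separated $C^\beta$ interfaces, whose field does not vanish on the interfaces or the boundary.

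- **Global stability.** An $L^2$ error $\varepsilon$ in $a$ moves the interface by at most $C\varepsilon\sqrt{\log(1/\varepsilon)}$ if $d=2$, and by at most $C\varepsilon^{2\beta/(2\beta+d-2)}$ if $d\ge3$. Both moduli are optimal when the a priori bound is large enough. The two conductivities need not be close, and the voltage may have critical points inside the pieces.
- **The exact minimax rate.** For Gaussian noise and such a priori bounds, we find the minimax Hausdorff risk, including its logarithmic factor, and the $L^1$ risk for $\gamma$ up to logarithms. A modified PINN loss attains these rates. We do not analyze its optimization.
- **Pointwise resolution.** For $\beta>2$ and nondegenerate poles, we give the resolution at each point of the interface in terms of the tangential field. The worst-case exponent is unchanged for $\beta<5$ and improves for $\beta>5$.

Section 2 fixes the setting and Section 3 defines the estimator. The results are stated in Section 4 and discussed in Section 5. Section 6 concludes, and Section 7 contains the proofs.

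## 2. Preliminary

### 2.1 Problem formulation

Let $d\ge2$, let $U\subseteq(0,1)^d$ be a $C^\infty$ domain with connected boundary, and let $f\in C^\infty(\partial U)$ be known. A conductivity $\gamma$ determines a voltage $u$ and a magnitude $a=a_\gamma$ through
$$\nabla\cdot(\gamma\nabla u)=0\ \text{ in }U,\qquad u=f\ \text{ on }\partial U,\qquad a=\gamma|\nabla u|.$$
As in [6], we observe independent pairs
$$Y_i=a^\dagger(X_i)+\xi_i,\qquad i=1,\dots,n,\tag{2.1}$$
where $a^\dagger=a_{\gamma^\dagger}$ and $X_i$ is uniform in $U$. Given $X_i$, the noise $\xi_i$ is centered and $\delta^2$-sub-Gaussian. For lower bounds we take $\xi_i\sim N(0,\delta^2)$, $\delta>0$, independent of $X_i$.

### 2.2 Admissible conductivities

Fix a non-integer $\beta>1$ and put $\sigma=\min\{1,\beta-1\}$. When $\sigma=1$, $C^\sigma$ means Lipschitz.

**Definition 2.1.** For $M\ge2$, the class $\mathcal Q(M)$ consists of the conductivities $\gamma$ for which there is a nonempty compact set $\Gamma\subset U$, the *interface*, with the following properties.

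(a) We have $\operatorname{dist}(\Gamma,\partial U)\ge1/M$. At each $x_0\in\Gamma$ there are Cartesian coordinates $y=(y',y_d)$ centered at $x_0$ in which $\Gamma$ agrees in $B(0,1/M)$ with a graph $y_d=g(y')$. Here $g(0)=0$, $\nabla g(0)=0$ and $\|g\|_{C^\beta(\mathbb R^{d-1})}\le M$. We call this the *chart at* $x_0$.

(b) On each component of $U\setminus\Gamma$, called a *cell*, $\gamma$ is a constant in $[1/M,M]$. Its jump across $\Gamma$ is at least $1/M$ in absolute value.

Multiple and nested inclusions are allowed. The voltage is continuous, and is $C^\beta$ on each closed cell (Section 7.1). We mark the two sides of $\Gamma$ by $\pm$, write $k_\pm$ for the values of $\gamma$ there, and set
$$\tau(x)=|\nabla_\Gamma u(x)|,\qquad x\in\Gamma .$$
The tangential field and the normal current are continuous across $\Gamma$. Hence
$$(a^+)^2-(a^-)^2=(k_+^2-k_-^2)\,\tau^2.\tag{2.2}$$
A *pole* is a zero of $\tau$. A *facet* is a nonempty relatively open subset of $\Gamma$ on which $\tau=0$.

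**Definition 2.2.** The class $\mathcal P(M)$ consists of the $\gamma\in\mathcal Q(M)$ with $|\nabla u|\ge1/M$ on $\partial U$ and $|\nabla u^\pm|\ge1/M$ on $\Gamma$. For $\beta>2$, the class $\mathcal P^*(M)$ consists of the $\gamma\in\mathcal P(M)$ with nondegenerate poles, in the sense that
$$\tau(x)+\min\{|\nabla^2_\Gamma u(x)\,e|:\ e\in T_x\Gamma,\ |e|=1\}\ge1/M\qquad\text{for all }x\in\Gamma.$$

The next proposition shows when these conditions hold.

**Proposition 2.3.**

(i) Let $d=2$, and let $f$ have exactly two critical points, both nondegenerate. Then each $\mathcal Q(M)$ is contained in some $\mathcal P(M')$.

(ii) Let $\beta>2$ and $\gamma\in\mathcal Q(M)$. For $f$ in an open dense subset of $C^\infty(\partial U)$, $\gamma$ belongs to some $\mathcal P^*(M')$.

(iii) Suppose the harmonic extension of $f$ has no critical point on $\partial U$, as for $f=x_d$. Then $\mathcal P(M)$ is nonempty for large $M$, and so is $\mathcal P^*(M)$ if $\beta>2$.

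(iv) If some $\mathcal P(M_0)$ is nonempty, then for large $M$ the class $\mathcal P(M)$ contains a conductivity with a facet.

The proof is in Section 7.6. Below, $c$ and $C$ are positive constants depending on $d,\beta,U,f,M,\delta$, and $d_H$ is the Hausdorff distance. Norms without a stated domain are taken on $U$.

### 2.3 Neural networks

Let $\mathcal N$ be the set of all feedforward $\tanh$ networks $\mathbb R^d\to\mathbb R$, with no restriction on size. We use only the fact that $\mathcal N$ is dense in $C^2(\bar U)$ [9]. Put
$$\mathcal F_u=\mathcal N,\qquad\mathcal F_\gamma=\{\bar\gamma\in\mathcal N:\ 1/(2M)\le\bar\gamma\le2M\text{ on }U\}.$$

## 3. Method

We compare the model with the data through a family of local averages, in the spirit of Nemirovski [20] and Dümbgen and Spokoiny [7]. The family $\mathcal T$ has two kinds of members, both restricted to $U$.

- *Slabs* are the indicators of the sets $\{|y'|<r,\ |y_d-P(y')|<t\}$. The Cartesian coordinates are arbitrary with origin in $\bar U$, and $0<r,t\le1$. The polynomial $P$ has degree less than $\beta$ and coefficients in $[-2M,2M]$.
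- *Cone kernels* are the functions
$$K_{x,e,\ell,R}=\ell^{d-1}\int_\ell^R\frac{\chi_{B(x+te,t/8)}}{|B(0,t/8)|}\,dt,\qquad x\in\bar U,\quad|e|=1,\quad0<\ell<R\le1.$$

Slabs detect jumps. Cone kernels integrate the field along the direction of the current.

Put $q(\ell)=\log(2/\ell)$ if $d=2$ and $q(\ell)=\ell^{2-d}$ if $d\ge3$. The function $\ell^{1-d}K_{x,e,\ell,R}(z)$ is at most $C|z-x|^{1-d}$ and vanishes unless $7\ell/8\le|z-x|\le9/8$. Therefore
$$\|K_{x,e,\ell,R}\|_{L^\infty}\le C,\qquad\ell^{1-d}\|K_{x,e,\ell,R}\|_{L^2}\le Cq(\ell)^{1/2}.\tag{3.1}$$
As elements of $L^1$, the members of $\mathcal T$ are Lipschitz functions of finitely many bounded parameters. So $\mathcal T$ has a $1/n$-net $\mathcal T_n\subset\mathcal T$ in $L^1$ with at most $Cn^C$ elements.

For a finite signed measure or an integrable function $\mu$, define the *discrepancy*
$$D(\mu)=\inf\Big\{\varepsilon>0:\ \Big|\int_U\phi\,d\mu\Big|\le\varepsilon\|\phi\|_{L^2}+\varepsilon^2\ \text{ for all }\phi\in\mathcal T\Big\}.$$
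Define $D_n$ in the same way with $\mathcal T_n$. Both are subadditive, and $D_n(b)\le D(b)\le\|b\|_{L^2}$.

Let $\mu_n$ be the measure with mass $|U|Y_i/n$ at each $X_i$. Our loss is
$$L_n(\bar\gamma,\bar u)=D_n\big(\mu_n-\bar\gamma|\nabla\bar u|\big)^2+G(\bar\gamma,\bar u)+\operatorname{dist}_{L^2}\big(\bar\gamma,\mathcal Q(M)\big)^2,$$
$$G(\bar\gamma,\bar u)=\|\nabla\cdot(\bar\gamma\nabla\bar u)\|_{L^2}^2+\|\bar u-f\|_{H^1(\partial U)}^2 .$$
We keep the two coupled smooth networks and the strong residual of [6]. The misfit, the regularizer and the boundary norm are different, and integrals of the networks are evaluated exactly.

**Algorithm 1.**

1. Choose $(\hat\gamma_n,\hat u_n)\in\mathcal F_\gamma\times\mathcal F_u$ with $L_n(\hat\gamma_n,\hat u_n)\le\inf L_n+1/n$.
2. Choose a point $\tilde\gamma_n\in\mathcal Q(M)$ nearest to $\hat\gamma_n$ in $L^2$.
3. Return $\hat\gamma_n$ and the interface $\hat\Gamma_n$ of $\tilde\gamma_n$.

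A nearest point exists by compactness (Section 7.1). Any measurable choices may be used.

## 4. Error analysis

The first lemma reduces the analysis to a statistical bound and a deterministic stability estimate.

**Lemma 4.1 (Error decomposition).** If $\gamma^\dagger\in\mathcal Q(M)$, then
$$D(a_{\tilde\gamma_n}-a^\dagger)+\|\hat\gamma_n-\tilde\gamma_n\|_{L^2}\le C\big(D_n(\mu_n-a^\dagger)+n^{-1/2}\big).$$

### 4.1 Statistical error

Put $\varepsilon_n=(\log n/n)^{1/2}$ for $n\ge2$.

**Lemma 4.2 (Statistical error).** If $\gamma^\dagger\in\mathcal Q(M)$, then $D_n(\mu_n-a^\dagger)\le C\varepsilon_n$ with probability at least $1-1/n$.

Both lemmas are proved in Section 7.2.

### 4.2 Stability

Define
$$\omega(\varepsilon)=\varepsilon\sqrt{\log(3+1/\varepsilon)}\quad(d=2),\qquad\omega(\varepsilon)=\varepsilon^{\frac{2\beta}{2\beta+d-2}}\quad(d\ge3),$$
with $\omega(0)=0$. A tilde marks the interface, voltage and magnitude of a second conductivity $\tilde\gamma$.

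**Theorem 4.3 (Global stability).** Let $\gamma\in\mathcal P(M)$ and $\tilde\gamma\in\mathcal Q(M)$. Suppose that $D(\tilde a-a)\le\varepsilon$, which holds in particular if $\|\tilde a-a\|_{L^2}\le\varepsilon$. Then
$$d_H(\Gamma,\tilde\Gamma)+\|\tilde\gamma-\gamma\|_{L^1}+\|\tilde u-u\|_{L^\infty}\le C\omega(\varepsilon).\tag{4.1}$$
If $\beta>2$ and $\gamma\in\mathcal P^*(M)$, then also, for all $x\in\Gamma$,
$$\operatorname{dist}(x,\tilde\Gamma)\le C\min\Big\{\omega(\varepsilon),\ \varepsilon^{\frac{2\beta}{\beta+d+3}},\ \Big(\frac{\varepsilon^2}{\tau(x)^4}\Big)^{\frac\beta{\beta+d-1}}\Big\}.\tag{4.2}$$

**Theorem 4.4 (Sharpness).** Let $\gamma\in\mathcal P(M_0)$. There are $M_1$ and $c>0$ such that the following holds for all small $\varepsilon>0$.

(i) If $\beta<5$, or if $\gamma$ has a facet, there is $\tilde\gamma\in\mathcal P(M_1)$ with $\|\tilde a-a\|_{L^2}\le\varepsilon$ and $d_H(\Gamma,\tilde\Gamma)\ge c\,\omega(\varepsilon)$.

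(ii) If $\beta>2$, then for each $x\in\Gamma$ there is $\tilde\gamma\in\mathcal P(M_1)$ with $\|\tilde a-a\|_{L^2}\le\varepsilon$ and
$$\operatorname{dist}(x,\tilde\Gamma)\ge c\min\Big\{\varepsilon^{\frac{2\beta}{2\beta+d-2}},\ \varepsilon^{\frac{2\beta}{\beta+d+3}},\ \Big(\frac{\varepsilon^2}{\tau(x)^4}\Big)^{\frac\beta{\beta+d-1}}\Big\}.$$

If $\gamma\in\mathcal P^*(M_0)$, one can take $\tilde\gamma\in\mathcal P^*(M_1)$.

The proofs are in Sections 7.3 and 7.4. By Proposition 2.3(iv), the modulus in (4.1) is optimal for every $\beta$ when $M$ is large. Estimate (4.2) is optimal at every point, except possibly for a factor $\sqrt{\log(1/\varepsilon)}$ in the plane.

### 4.3 Convergence rate

Set
$$\rho_n=\frac{\log n}{\sqrt n}\quad(d=2),\qquad\rho_n=\Big(\frac{\log n}n\Big)^{\frac\beta{2\beta+d-2}}\quad(d\ge3).$$
For a class $\mathcal A$, let $R_n(\mathcal A)=\inf_{\hat\Gamma}\sup_{\gamma^\dagger\in\mathcal A}\mathbb E\,d_H(\hat\Gamma,\Gamma^\dagger)$, where the infimum is over all estimators.

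**Theorem 4.5 (Minimax rate).**

(i) Under (2.1), the output of Algorithm 1 satisfies
$$\sup_{\gamma^\dagger\in\mathcal P(M)}\mathbb E\big[d_H(\hat\Gamma_n,\Gamma^\dagger)+\|\hat\gamma_n-\gamma^\dagger\|_{L^1}\big]\le C\rho_n.$$

(ii) Suppose the noise is Gaussian and some $\mathcal P(M_0)$ is nonempty. For each sufficiently large $M$ and all large $n$,
$$c\rho_n\le R_n(\mathcal P(M))\le C\rho_n,\qquad\inf_{\hat\gamma}\sup_{\gamma^\dagger\in\mathcal P(M)}\mathbb E\|\hat\gamma-\gamma^\dagger\|_{L^1}\ge c\,n^{-\frac\beta{2\beta+d-2}}.$$

(iii) Suppose the noise is Gaussian, $\beta>2$, and some $\mathcal P^*(M_0)$ is nonempty. For each sufficiently large $M$ and all large $n$,
$$c\rho_n\le R_n(\mathcal P^*(M))\le C\rho_n\qquad\text{if }\beta<5,$$
$$c\,n^{-\frac\beta{\beta+d+3}}\le R_n(\mathcal P^*(M))\le C\Big(\frac{\log n}n\Big)^{\frac\beta{\beta+d+3}}\qquad\text{if }\beta>5.$$
Algorithm 1 attains the upper bounds.

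The proof is in Section 7.5. For a planar voltage as in Proposition 2.3(i), we have $\mathcal P(M)\subset\mathcal Q(M)\subset\mathcal P(M')$. Thus, for large $M$, the rate $n^{-1/2}\log n$ is minimax over the purely geometric class $\mathcal Q(M)$, with no hypothesis on the field.

The rates in [6, 10] concern the value of a loss functional. Theorem 4.5 concerns the conductivity and its interface, and includes lower bounds for all estimators. Recent statistical results for the Darcy problem [14, 23] treat smooth coefficients and observations of $u$ itself.

**Remark 4.6.** For $\beta<5$, the Hausdorff lower bound is not caused by exceptional shapes. Its proof uses only small perturbations of an arbitrary fixed element of $\mathcal P(M_0)$.

## 5. Examples and discussions

The table compares the exponents of $1/n$ in the Hausdorff risk, ignoring logarithms. The first row is the classical rate of edge estimation [12]. The other two are strictly smaller.

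| Data and class | Exponent |
|---|---|
| Noisy samples of $\gamma$ itself | $\beta/(\beta+d-1)$ |
| One magnitude, class $\mathcal P$ | $\beta/(2\beta+d-2)$ |
| One magnitude, class $\mathcal P^*$ | $\max\{\beta/(2\beta+d-2),\ \beta/(\beta+d+3)\}$ |

**Example 5.1 (A ball).** Let $U$ and the inclusion be concentric balls, and let $f=x_d$. The voltage is affine in the inclusion, so $\tau$ is a multiple of the sine of the polar angle. There are two nondegenerate poles. Let $2<\beta<5$ and $\ell=\varepsilon^{2/(2\beta+d-2)}$. Up to logarithms, the resolution is $\ell^\beta$ on two polar caps of radius $\ell^{(\beta-1)/4}$. It improves outside the caps and reaches the direct-imaging rate at any fixed distance from the poles.

**Example 5.2 (Several currents).** Suppose that several voltages are applied, that $\gamma\in\mathcal P(M)$ for each, and that at every point of $\Gamma$ one of them has $\tau\ge\tau_0>0$. Lemma 7.2(i) below then gives $d_H(\Gamma,\tilde\Gamma)\le C\varepsilon^{2\beta/(\beta+d-1)}$. With $\varepsilon=\varepsilon_n$ this is the direct-imaging rate. So the whole loss in Theorem 4.5 is due to the poles.

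## 6. Conclusions

For piecewise constant conductivities with regular interfaces and a nondegenerate field, one current magnitude locates the interfaces at an algebraic rate, which we have identified exactly. It is slower than direct imaging because every interface has poles. Smooth networks with a strong-form residual can attain it.

We have not treated insulating inclusions, corners, or unknown variable conductivities inside the cells. The network size and the cost of minimizing $L_n$ are also left open.

## 7. Proofs

### 7.1 Auxiliary results

We use three standard facts. Let $\|\cdot\|_s$ denote the maximum of the $C^s$ norms over the closed cells.

**(R1) Schauder estimates for transmission problems** [13, 24]. Let $\Gamma$ satisfy Definition 2.1(a). Let $A$ be symmetric and uniformly elliptic with $\|A\|_{\beta-1}\le C$. A solution $w\in H^1(U)$ of $\nabla\cdot(A\nabla w)=\nabla\cdot F$ satisfies
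$$\|w\|_\beta\le C\big(\|F\|_{\beta-1}+\|w\|_{C^\beta(\partial U)}\big).$$
The local version holds with the $L^2$ norm of $w$ on a larger ball in place of the boundary norm.

In particular, $\|u\|_\beta\le C$ on $\mathcal Q(M)$, and $a$ is uniformly $C^\sigma$ on each cell. For $\gamma\in\mathcal P(M)$, (2.2) shows that $a^+-a^-$ does not change sign on a component of $\Gamma$, and that
$$c\tau^2\le|a^+-a^-|\le C\tau^2.\tag{7.1}$$

**(R2) A potential estimate.** Let $\mathsf G$ be the Dirichlet Green function of $\gamma\in\mathcal Q(M)$. The gradient $\nabla\mathsf G(x,\cdot)$ is uniformly bounded in weak $L^{d/(d-1)}$ [5, 8]. Its mean absolute value on a ball of radius $r$ is thus at most $Cr^{1-d}$. The rescaled local gradient estimate from (R1), and its classical version at $\partial U$, give $|\nabla_y\mathsf G(x,y)|\le C|x-y|^{1-d}$.

Let $w\in H_0^1(U)$ solve $\nabla\cdot(\gamma\nabla w)=\nabla\cdot F$, and let $0<t<1/2$. Integration over dyadic shells gives
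$$|F|\le A_0+A_1\chi_{\{\operatorname{dist}(\cdot,\Gamma)\le t\}}\quad\Longrightarrow\quad\|w\|_{L^\infty}\le C\big(A_0+A_1t\log(1/t)\big).\tag{7.2}$$

**(R3) Compactness.** By the Arzelà–Ascoli theorem, every sequence in $\mathcal Q(M)$ has a subsequence with a limit in $\mathcal Q(M)$, in the following sense. The interfaces converge in Hausdorff distance and locally as $C^1$ graphs, and the values on corresponding cells converge. Then the conductivities and magnitudes converge in $L^2$, and the voltages converge in $H^1$. By (R1), the voltages and their one-sided gradients also converge uniformly. Hence $\mathcal P(M)$ is compact too.

We also need uniqueness. The comparison at the start of the proof is that of [19].

**Lemma 7.1.** If $\gamma\in\mathcal P(M)$, $\tilde\gamma\in\mathcal Q(M)$ and $a=\tilde a$, then $\gamma=\tilde\gamma$.

*Proof.* Put $J=\gamma\nabla u$ and $v=\tilde u-u$. Since $J$ is divergence free and $v\in H^1_0(U)$,
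$$\int a|\nabla u|=\int J\cdot\nabla\tilde u\le\int a|\nabla\tilde u|.$$
The reverse inequality follows by symmetry. So $\nabla u$ and $\nabla v$ are linearly dependent almost everywhere.

As $\partial U$ is connected, a Neumann problem between $\partial U$ and a large sphere extends $J$ to a compactly supported, divergence-free $L^2$ field. Let $\psi$ be its Newtonian potential and put $A_{ij}=\partial_j\psi_i-\partial_i\psi_j$. Then $J_i=\sum_j\partial_jA_{ij}$. Approximating $u$ in $H^1$ by smooth functions and using the antisymmetry of $A$, we get
$$\int v^2\gamma|\nabla u|^2=\int v^2J\cdot\nabla u=-2\int v\sum_{i,j}A_{ij}\,\partial_jv\,\partial_iu=0.$$
In each cell $u$ is harmonic and nonconstant, so $\nabla u\ne0$ almost everywhere. Thus $v=0$ and $\gamma=a/|\nabla u|=\tilde\gamma$. ∎

### 7.2 The proof of the error decomposition and the statistical error bound

*Proof of Lemma 4.1.* Let $\bar\gamma,\bar u$ be smooth with $1/(2M)\le\bar\gamma\le2M$, and let $\gamma\in\mathcal Q(M)$. Then
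$$\nabla\cdot\big(\bar\gamma\nabla(\bar u-u)\big)=\nabla\cdot(\bar\gamma\nabla\bar u)+\nabla\cdot\big((\gamma-\bar\gamma)\nabla u\big).$$
Since $\nabla u$ is bounded, the energy estimate gives
$$\big\|\bar\gamma|\nabla\bar u|-a_\gamma\big\|_{L^2}\le C\big(G(\bar\gamma,\bar u)^{1/2}+\|\bar\gamma-\gamma\|_{L^2}\big).\tag{7.3}$$

Put $Z=D_n(\mu_n-a^\dagger)$. Evaluate $L_n$ at mollifications of $\gamma^\dagger$ and their exact voltages. By (7.3), these values tend to $Z^2$. The loss is continuous in $C^2(\bar U)$ and networks are dense there. Hence $\inf L_n\le Z^2$, and each term of $L_n(\hat\gamma_n,\hat u_n)$ is at most $Z^2+1/n$.

This bounds $\|\hat\gamma_n-\tilde\gamma_n\|_{L^2}$. By (7.3) and subadditivity, $b=a_{\tilde\gamma_n}-a^\dagger$ satisfies $D_n(b)\le C(Z+n^{-1/2})$.

Finally, $b$ is uniformly bounded. Every $\phi\in\mathcal T$ is within $1/n$ in $L^1$, and so within $Cn^{-1/2}$ in $L^2$, of a member of $\mathcal T_n$. Therefore $D(b)\le D_n(b)+Cn^{-1/2}$. ∎

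*Proof of Lemma 4.2.* For $\phi\in\mathcal T_n$, the variable $|U|Y_i\phi(X_i)$ has mean $\int a^\dagger\phi$. Its $p$th absolute moment is at most $p!\,C^p\|\phi\|_{L^2}^2$ for $p\ge2$. By Bernstein's inequality,
$$\Big|\int\phi\,d\mu_n-\int a^\dagger\phi\Big|\le C\|\phi\|_{L^2}\sqrt{t/n}+Ct/n$$
with probability at least $1-2e^{-t}$. Take $t=\log(2n|\mathcal T_n|)\le C\log n$ and use a union bound. ∎

### 7.3 The proof of the stability estimate

Let $\gamma\in\mathcal P(M)$, $\tilde\gamma\in\mathcal Q(M)$ and $D(\tilde a-a)\le\varepsilon$. We may assume that $\varepsilon$ is positive and small.

A function whose integral over every slab is zero vanishes. So, by (R3) and Lemma 7.1, $\tilde\gamma$ is as close to $\gamma$ as we wish, in the sense of (R3), once $\varepsilon$ is small. This holds uniformly over the classes. In particular, the cells of the two conductivities correspond.

There is then a fixed $r_0>0$ with the following properties in the chart at any $x_0\in\Gamma$.

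- In $B(0,2r_0)$ the interfaces are graphs of functions $g$ and $\tilde g$, with bounded $C^\beta$ norms and slopes at most $1/10$.
- The restrictions of $u$ and $\tilde u$ to the upper and lower sides of their interfaces have extensions $u^\pm$ and $\tilde u^\pm$ to $B(0,r_0)$ with bounded $C^\beta$ norms.

Put
$$v=\tilde u-u,\qquad h=\tilde g-g,\qquad H(x)=\operatorname{dist}(x,\tilde\Gamma)\quad(x\in\Gamma).$$
For $|y'|\le r_0$ we have $H(y',g(y'))\le|h(y')|\le2H(y',g(y'))$. Also $d_H(\Gamma,\tilde\Gamma)\le2\sup_\Gamma H$.

Let $\kappa$ be the largest absolute difference between the values of $\gamma$ and $\tilde\gamma$ on corresponding cells. Let $S$ be the region between the interfaces. Then
$$\nabla\cdot(\gamma\nabla v)=-\nabla\cdot\big((\tilde\gamma-\gamma)\nabla\tilde u\big),\qquad|\tilde\gamma-\gamma|\le\kappa+C\chi_S.\tag{7.4}$$
Define
$$T=\|v\|_{L^\infty}+\sup_\Gamma H+\kappa,\qquad\Theta=\|v\|_{L^1}+\kappa.$$
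As $\varepsilon\to0$, both $T$ and $|\nabla\tilde u^\pm(0)-\nabla u^\pm(0)|$ tend to zero uniformly. For (4.1) it suffices to prove $T\le C\omega(\varepsilon)$.

We first extract the information carried by the jump of $a$.

**Lemma 7.2.** Let $x_0\in\Gamma$.

(i) If $\tau(x_0)\ge\tau_0>0$, then $H(x_0)\le C\varepsilon^{2\beta/(\beta+d-1)}$, where $C$ also depends on $\tau_0$.

(ii) If $\beta>2$ and $\gamma\in\mathcal P^*(M)$, then
$$\big(\tau(x_0)+H(x_0)^{1/\beta}\big)^4\,H(x_0)^{(\beta+d-1)/\beta}\le C\varepsilon^2.$$

*Proof.* Work in the chart at $x_0$ and regard $\tau$ as a function of $y'$. We may assume that $h_0=|h(0)|$ is positive and small. Put $r=c_1h_0^{1/\beta}$, with $c_1$ a small constant.

*Step 1. A ball on which the interfaces are apart.* Let $Q$ be the Taylor polynomial of $h$ at $0$, of degree $\lfloor\beta\rfloor$. On $\{|y'|\le r\}$ we have $|h-Q|\le Cr^\beta\le h_0/8$. On this ball $\max|Q|\ge h_0$, and $|\nabla Q|\le Cr^{-1}\max|Q|$ by the equivalence of norms on polynomials. So it contains a ball $B'$ of radius $cr$ on which $|Q|\ge h_0/2$. After reversing $y_d$ if necessary, $h\ge3h_0/8$ on $B'$.

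*Step 2. Two slabs.* Let $B''\subset B'$ be a ball of radius comparable to $r$. Let $P$ be the Taylor polynomial of $g$ at its center. For small $c_1$, we have $|g-P|\le h_0/32$ on $B''$. Consider
$$E_\pm=\{y'\in B'',\ |y_d-P(y')\mp h_0/8|<h_0/16\}.$$
Both slabs lie below $\tilde\Gamma$, and they lie on opposite sides of $\Gamma$. They are translates by $(h_0/4)e_d$, and their common volume $|E|$ is comparable to $h_0^{(\beta+d-1)/\beta}$.

Under this translation $\tilde a$ changes by $O(h_0^\sigma)$, while $a$ changes by its jump plus $O(h_0^\sigma)$. Put $m=\inf_{B''}\tau^2$. Testing $\tilde a-a$ against both slabs and using (7.1), we obtain
$$|E|\,(cm-Ch_0^\sigma)\le2\varepsilon|E|^{1/2}+2\varepsilon^2.$$
Since $m\le C$, it follows that
$$m^2h_0^{(\beta+d-1)/\beta}\le C\varepsilon^2\qquad\text{whenever }m/h_0^\sigma\text{ is large enough.}\tag{7.5}$$

*Step 3. Choice of $B''$.* In case (i), take $B''=B'$. For small $h_0$ we have $m\ge\tau_0^2/4$, and (7.5) applies.

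In case (ii), we claim that $B''$ can be chosen with $m\ge c(\tau(x_0)+r)^2$. The function $\tau$ is Lipschitz, so $B''=B'$ works if $\tau(x_0)\ge Cr$ with $C$ large.

Otherwise $\tau(x_0)\le Cr\le1/(2M)$. The field $W(y')=\nabla_{y'}[u(y',g(y'))]$ has length comparable to $\tau$, and $\nabla W(0)=\nabla^2_\Gamma u(x_0)$. By Definition 2.2 and the Hölder continuity of $\nabla W$,
$$|W(y')-W(z')|\ge|y'-z'|/(4M)\qquad\text{for }|y'|,|z'|\le r.$$
Take two points at distance comparable to $r$ in the concentric half of $B'$. At one of them $|W|\ge cr$. Since $W$ is Lipschitz, a ball $B''$ about that point proves the claim.

As $\beta>2$, the ratio $r^2/h_0$ is large. So (7.5) applies and gives (ii). ∎

Put $H_1=C\varepsilon^{2\beta/(\beta+d-1)}$, with any fixed $C$. Because $\beta>1$,
$$H_1\log(1/H_1)=o(\omega(\varepsilon))\qquad\text{as }\varepsilon\to0.\tag{7.6}$$

Near a pole we use a different description of the interface: it is the set where the extensions of the two one-sided voltages agree. Each of them can be recovered by integrating the data along the current.

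**Lemma 7.3.** For small $\varepsilon$, we have $T\le C(\omega(\varepsilon)+\Theta)$.

*Proof.* Assume $T>0$ and fix $\tau_0=1/(50M)$. Let $\vartheta>0$ be a small constant, to be chosen in Step 3. Constants written $C$ do not depend on $\vartheta$. Put
$$\ell=(\vartheta T)^{1/\beta},\qquad R=\vartheta^{1/\sigma},\qquad\mathcal E=\varepsilon\,q(T^{1/\beta})^{1/2}+\varepsilon^2T^{(1-d)/\beta}.$$
For small $\varepsilon$, we have $10T\le\ell<R/2$.

*Step 1. Points with $\tau(x_0)\le2\tau_0$.* Work in the chart at $x_0$. Above both graphs we have the exact identity
$$\tilde a-a=\tilde k_+\,p\cdot\nabla v+(\tilde k_+-k_+)|\nabla u|,\qquad p=\frac{\nabla u^++\nabla\tilde u^+}{|\nabla u^+|+|\nabla\tilde u^+|}.$$
The field $p$ has bounded $C^\sigma$ norm on a fixed ball about $0$, which contains $B(0,2R)$ if $\vartheta$ is small. Also $|p(0)|\ge1/2$. Choose the sign in $e=\pm p(0)/|p(0)|$ so that $e$ points upward. By the choice of $\tau_0$, its angle with $e_d$ is at most $1/10$.

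For $\ell\le t\le R$, the ball $B(te,t/2)$ lies above both graphs. So $v$ is harmonic there, and $|\nabla v|\le CT/t$ on $B(te,t/8)$. Replace $p$ by $p(0)$ and use the mean value property of $\nabla v$. This gives
$$\frac1{|B(0,t/8)|}\int_{B(te,t/8)}(\tilde a-a)=\pm\tilde k_+|p(0)|\,\frac d{dt}v(te)+O(Tt^{\sigma-1}+\kappa).$$
Integrate from $s\in[\ell,2\ell]$ to $R$. The left side becomes $s^{1-d}\int(\tilde a-a)K_{x_0,e,s,R}$. By (3.1) and the definition of $D$,
$$|v(se)|\le|v(Re)|+C\big(\varepsilon q(\ell)^{1/2}+\varepsilon^2\ell^{1-d}+R^\sigma T+\kappa\big).$$
The mean value property also gives $|v(Re)|\le CR^{-d}\|v\|_{L^1}$.

Put $v^\pm=\tilde u^\pm-u^\pm$. On $[0,2\ell]$, the function $s\mapsto v^+(se)$ is within $C\ell^\beta=C\vartheta T$ of a polynomial of degree $\lfloor\beta\rfloor$. The value of such a polynomial at $0$ is bounded by $C$ times its maximum modulus on $[\ell,2\ell]$, where $v^+(se)=v(se)$. The same argument applies on the lower side. Hence
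$$|v^+(0)|+|v^-(0)|\le C\vartheta T+C_\vartheta(\mathcal E+\Theta).$$

The function $\tilde u^+-\tilde u^-$ vanishes at $h(0)e_d$. At $0$ it equals $v^+(0)-v^-(0)$, since $u^+(0)=u^-(0)$. On the segment between these points, its $y_d$-derivative is close to
$$\partial_du^+(0)-\partial_du^-(0)=(1-k_+/k_-)\,\partial_du^+(0),$$
which has absolute value at least $1/(2M^3)$. Therefore $|h(0)|\le C|v^+(0)-v^-(0)|$. Since $v(x_0)$ is one of the numbers $v^\pm(0)$,
$$H(x_0)+|v(x_0)|\le C\vartheta T+C_\vartheta(\mathcal E+\Theta).\tag{7.7}$$

*Step 2. Points with $\tau(x_0)>2\tau_0$.* We have $\tau\ge\tau_0$ on a neighborhood of $x_0$ in $\Gamma$ of fixed size. By Lemma 7.2(i), there is a ball $B$ of fixed radius about $x_0$ such that $S\cap B$ lies within $H_1$ of $\Gamma$.

Let $v_1\in H^1_0(U)$ solve the equation in (7.4) with $(\tilde\gamma-\gamma)\chi_B$ in place of $\tilde\gamma-\gamma$. By (7.2) and (7.6), $\|v_1\|_{L^\infty}\le C(\kappa+\omega(\varepsilon))$. The function $v-v_1$ solves the homogeneous equation in $B$. Local boundedness gives $|(v-v_1)(x_0)|\le C\|v-v_1\|_{L^1}$. Thus
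$$H(x_0)+|v(x_0)|\le C(\omega(\varepsilon)+\Theta).\tag{7.8}$$

*Step 3. Absorption.* The function $v$ is uniformly Lipschitz, vanishes on $\partial U$, and is harmonic off $\Gamma\cup\tilde\Gamma$. By the maximum principle, $\|v\|_{L^\infty}\le\sup_\Gamma|v|+C\sup_\Gamma H$. So (7.7) and (7.8) give
$$T\le C\vartheta T+C_\vartheta\big(\mathcal E+\omega(\varepsilon)+\Theta\big).$$
Fix $\vartheta$ with $C\vartheta\le1/4$.

If $T\ge\Lambda\omega(\varepsilon)$ with $\Lambda\ge1$, then $\mathcal E\le CT/\Lambda$. For the first term of $\mathcal E$, this follows from the definitions of $q$ and $\omega$. For the second, it follows from $\varepsilon^{2\beta/(\beta+d-1)}\le\omega(\varepsilon)$. With $\Lambda$ a large constant, either $T\le\Lambda\omega(\varepsilon)$ or $\mathcal E$ can be absorbed. The lemma follows in both cases. ∎

*Proof of Theorem 4.3.* We remove $\Theta$ by compactness. If $T\le C\omega(\varepsilon)$ fails, there are pairs $(\gamma_m,\tilde\gamma_m)$ and errors $\varepsilon^{(m)}\to0$ with $T_m/\omega(\varepsilon^{(m)})\to\infty$. By Lemma 7.3, $\Theta_m\ge cT_m$ for large $m$.

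*Step 1. The limit problem.* Along a subsequence, $\gamma_m$ and $\tilde\gamma_m$ converge to the same $\gamma\in\mathcal P(M)$. Denote its cells by $U_j$ and its values by $k_j$. We may also assume that
$$(\tilde k_{m,j}-k_{m,j})/T_m\to\lambda_jk_j\qquad\text{for each }j.$$
The functions $w_m=v_m/T_m$ are bounded by $1$, are harmonic off the interfaces, and vanish on $\partial U$. Along a further subsequence they converge in $C^1_{\rm loc}(\bar U\setminus\Gamma)$ and in $L^1$. The limit $w$ is harmonic in each cell and vanishes on $\partial U$. Since $\Theta_m\ge cT_m$, the function $w$ and the numbers $\lambda_j$ are not all zero.

On the part of $U_j$ where $\nabla u\ne0$, we have, locally uniformly,
$$\frac{\tilde a_m-a_m}{T_m}\to k_j\Big(\frac{\nabla u\cdot\nabla w}{|\nabla u|}+\lambda_j|\nabla u|\Big).$$
The integral of the left side over any fixed slab tends to zero, because $\varepsilon^{(m)}/T_m\to0$. Hence
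$$\nabla u\cdot\nabla w+\lambda_j|\nabla u|^2=0\qquad\text{in }U_j.\tag{7.9}$$

*Step 2. The outer cell.* Let $U_0$ be the cell adjacent to $\partial U$, and let $\nu$ denote a unit normal. We have $\int_{\partial U}\partial_\nu u=0$, and $\partial U$ is connected. So $\partial_\nu u=0$ at some boundary point. There $\nabla w$ is normal, while $\nabla u$ is tangential and nonzero. Thus (7.9) gives $\lambda_0=0$.

It follows that $\partial_\nu u\,\partial_\nu w=0$ on $\partial U$. Near a maximum point of $f$ we have $\partial_\nu u\ne0$, so $w$ has zero Cauchy data there. Hence $w=0$ in $U_0$.

*Step 3. Crossing an interface.* Suppose that $w=0$ in $U_i$ and $\lambda_i=0$. Let $U_j$ adjoin $U_i$ along a component $\Sigma$ of $\Gamma$.

The region enclosed by $\Sigma$ lies in $U$. If $u$ were constant on $\Sigma$, it would be constant in that region, contrary to Definition 2.2. So $\tau>0$ at some point of $\Sigma$. By Lemma 7.2(i), there is a small ball $B$ about this point such that $S_m\cap B$ lies within $H_{1,m}=C(\varepsilon^{(m)})^{2\beta/(\beta+d-1)}$ of $\Gamma_m$.

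Let $\lambda$ be the function equal to $\lambda_l$ on each cell $U_l$. Dividing (7.4) by $T_m$ gives
$$\nabla\cdot(\gamma_m\nabla w_m)=-\nabla\cdot(F_m+F_m').$$
Here $F_m$ comes from the differences of the cell values. It is uniformly bounded and tends to $\lambda\gamma\nabla u$ in $L^2$. The remainder satisfies $|F_m'|\le C\chi_{S_m}/T_m$.

Let $w_m'\in H^1_0(U)$ solve $\nabla\cdot(\gamma_m\nabla w_m')=-\nabla\cdot(F_m'\chi_B)$. By (7.2) and (7.6), $w_m'\to0$ uniformly. By Caccioppoli's inequality, $w_m-w_m'$ is bounded in $H^1_{\rm loc}(B)$. Passing to the limit, we find that $w\in H^1_{\rm loc}(B)$ and
$$\nabla\cdot\big(\gamma(\nabla w+\lambda\nabla u)\big)=0\qquad\text{in }B.$$

By (R1), $w$ is $C^1$ up to $\Sigma\cap B$ from both sides. The transmission conditions give $w=0$ and $\partial_\nu w=-\lambda_j\partial_\nu u$ on the $U_j$ side. Substitution into (7.9) yields $\lambda_j\tau^2=0$, so $\lambda_j=0$. Then $w$ has zero Cauchy data on $\Sigma\cap B$. It is therefore harmonic in $B$, and so it vanishes in $U_j$.

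Since $U$ is connected, we reach every cell in this way. Thus $w=0$ and all $\lambda_j=0$, a contradiction. This proves (4.1). Estimate (4.2) follows from (4.1) and Lemma 7.2(ii). ∎

### 7.4 The proof of sharpness

Fix $\gamma\in\mathcal P(M_0)$ and the chart at a point of $\Gamma$. Constants may now depend on $\gamma$. For $\eta\in C_c^\infty(B(0,r_0))$, put
$$\Phi(y)=y+\eta(y)e_d,\qquad\gamma_\eta=\gamma\circ\Phi^{-1}.$$
Write $u_\eta$, $a_\eta$ and $\Gamma_\eta=\Phi(\Gamma)$ for the voltage, magnitude and interface of $\gamma_\eta$.

**Lemma 7.4.** There are $c_0>0$ and $M_1$, independent of the chart, such that the following holds when $\|\eta\|_{C^\beta}\le c_0$. We have $\gamma_\eta\in\mathcal P(M_1)$, and $\gamma_\eta\in\mathcal P^*(M_1)$ if $\gamma\in\mathcal P^*(M_0)$. Moreover, $\operatorname{dist}(x,\Gamma_\eta)\ge|\eta(x)|/2$ for $x\in\Gamma$, and
$$\|a_\eta-a\|_{L^2}^2\le C\int_U\big(|\nabla\eta|^2+|\eta|^{2\sigma}\big)+C\int_\Gamma|\eta|\,\tau^4.\tag{7.10}$$

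*Proof.* The function $w=u_\eta\circ\Phi$ has boundary value $f$ and solves $\nabla\cdot(\gamma A\nabla w)=0$, where
$$A=\det(\nabla\Phi)\,(\nabla\Phi)^{-1}(\nabla\Phi)^{-T}.$$
By (R1), $\|w-u\|_\beta\le C\|\eta\|_{C^\beta}$. For small $c_0$ this gives the claims about the classes. The distance bound holds because, in the chart, $\Gamma_\eta$ is the graph of $g+\eta(\cdot,g)$, which has slope at most $1$.

Since $|A-I|\le C|\nabla\eta|$, the energy estimate gives $\|\nabla(w-u)\|_{L^2}\le C\|\nabla\eta\|_{L^2}$. As $a_\eta\circ\Phi=\gamma|(\nabla\Phi)^{-T}\nabla w|$, it follows that
$$\|a_\eta\circ\Phi-a\|_{L^2}\le C\|\nabla\eta\|_{L^2}.$$

Next, $|a(\Phi(y))-a(y)|\le C|\eta(y)|^\sigma$ unless the segment from $y$ to $\Phi(y)$ meets $\Gamma$. If it does, we must add $C\tau(y',g(y'))^2$, by (7.1). Since $|\nabla\eta|\le1/2$, this case requires $|y_d-g(y')|\le2|\eta(y',g(y'))|$. Squaring, integrating and changing variables gives (7.10). ∎

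*Proof of Theorem 4.4.* Fix $\zeta\in C_c^\infty(B(0,1))$ with $0\le\zeta\le1$ and $\zeta=1$ on $B(0,1/2)$. Below, $c_1$ is a constant small enough for Lemma 7.4 to apply.

*Part (ii).* In the chart at $x$, take $\eta=c_1\ell^\beta\zeta(\cdot/\ell)$. Here $\sigma=1$ and $\tau$ is Lipschitz. So (7.10) gives
$$\|a_\eta-a\|_{L^2}^2\le C\big(\ell^{2\beta+d-2}+\ell^{\beta+d+3}+\ell^{\beta+d-1}\tau(x)^4\big).$$
Take $\ell^\beta$ to be a small multiple of the stated minimum.

*Part (i).* Work in the chart at a pole $x_0$, chosen inside a facet if $\beta>5$. Let $\theta>0$ be a small constant. For $d\ge3$, put $\zeta_\ell=\zeta(\cdot/\ell)$. For $d=2$, use the logarithmic cutoff
$$\zeta_\ell=\frac1J\sum_{j=0}^{J-1}\zeta\Big(\frac{\cdot}{2^j\ell}\Big),\qquad J=\lfloor\theta\log_2(1/\ell)\rfloor.$$
The gradients of its terms are supported in essentially disjoint annuli. In both cases,
$$\zeta_\ell(0)=1,\qquad\operatorname{supp}\zeta_\ell\subset B(0,\ell^{1-\theta}),\qquad\|\zeta_\ell\|_{C^\beta}\le C\ell^{-\beta},\qquad\int|\nabla\zeta_\ell|^2\le\frac{C_\theta}{q(\ell)}.$$

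Choose $N\ge c\ell^{-\theta}$ points $x_i\in\Gamma\cap B(x_0,\ell^{1-2\theta})$ at mutual distances at least $4\ell^{1-\theta}$. Put $\eta_i=c_1\ell^\beta\zeta_\ell(\cdot-x_i)$. Since $\tau(x)\le C|x-x_0|^\sigma$, (7.10) gives
$$\|a_{\eta_i}-a\|_{L^2}^2\le C\Big(\frac{\ell^{2\beta}}{q(\ell)}+\ell^{2\beta\sigma+d(1-\theta)}+\ell^{\beta+(d-1)(1-\theta)+4\sigma(1-2\theta)}\Big).$$

At $\theta=0$, the exponent of the second term exceeds $2\beta+d-2$, because $\beta\sigma>\beta-1$. The exponent of the third term does so exactly when $4\sigma>\beta-1$, that is, when $\beta<5$. On a facet the third term is absent. We may therefore fix $\theta>0$ so that, for small $\ell$,
$$\|a_{\eta_i}-a\|_{L^2}^2\le C\,\frac{\ell^{2\beta}}{q(\ell)},\qquad\operatorname{dist}(x_i,\Gamma_{\eta_i})\ge\frac{c_1}2\ell^\beta.\tag{7.11}$$
Choose $\ell$ so that the first bound equals $\varepsilon^2$. Then $\ell^\beta$ is comparable to $\omega(\varepsilon)$. ∎

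### 7.5 The proof of the convergence rate

*Proof of Theorem 4.5.* 

*Step 1. Upper bounds.* By Lemmas 4.1 and 4.2, with probability at least $1-1/n$,
$$D(a_{\tilde\gamma_n}-a^\dagger)+\|\hat\gamma_n-\tilde\gamma_n\|_{L^2}\le C\varepsilon_n.$$
Apply (4.1), noting that $\omega(C\varepsilon_n)$ is comparable to $\rho_n$ and that $\varepsilon_n\le C\rho_n$. For $\mathcal P^*(M)$ with $\beta>5$, apply (4.2) and $d_H\le2\sup_\Gamma H$ instead. The losses are bounded, so the exceptional event contributes at most $C/n$.

*Step 2. Testing bounds.* For Gaussian noise, the Kullback–Leibler divergence between the laws of the sample under $\tilde\gamma$ and $\gamma$ is
$$\frac{n}{2\delta^2|U|}\|\tilde a-a\|_{L^2}^2.$$
We use two standard results [22, Theorems 2.2 and 2.5].

- If two parameters at distance at least $s$ have bounded divergence, the minimax risk is at least $cs$.
- The same conclusion holds if there are $N+1\ge3$ parameters at mutual distances at least $s$, whose divergences from the first are at most $\frac1{10}\log N$.

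*Step 3. Hausdorff lower bounds.* For (ii), take $\gamma$ with a facet, using Proposition 2.3(iv). For (iii) with $\beta<5$, take any $\gamma\in\mathcal P^*(M_0)$. Consider $\gamma$ together with the $N$ conductivities $\gamma_{\eta_i}$ in (7.11), where
$$\ell^{2\beta}/q(\ell)=c_2\varepsilon_n^2,\qquad0<c_2\le1.$$
The point $x_i$ lies on $\Gamma$ and on each $\Gamma_{\eta_j}$ with $j\ne i$. So the mutual Hausdorff distances are at least $c_1\ell^\beta/2$, which is comparable to $\rho_n$.

The divergences are at most $Cc_2\log n$. For large $n$ we have $\log N\ge c\log n$, with $c$ independent of $c_2$. A small $c_2$ gives the lower bound $c\rho_n$.

For (iii) with $\beta>5$, use the two conductivities of Theorem 4.4(ii), with $x$ a pole and $\varepsilon=n^{-1/2}$.

*Step 4. The $L^1$ lower bound.* In a fixed patch of a facet, choose $4\ell$-separated points $x_1,\dots,x_N$ with $N$ comparable to $\ell^{1-d}$. For $I\subset\{1,\dots,N\}$, put
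$$\eta_I=c_1\ell^\beta\sum_{i\in I}\zeta\Big(\frac{\cdot-x_i}\ell\Big).$$
By (7.10), $\|a_{\eta_I}-a\|_{L^2}^2\le CN\ell^{2\beta+d-2}$.

The Varshamov–Gilbert lemma [22, Lemma 2.9] gives the empty set and at least $2^{N/8}$ other sets $I$, any two of which differ in at least $N/8$ indices. The corresponding conductivities are at $L^1$ distance at least $cN\ell^{\beta+d-1}\ge c\ell^\beta$. Take $\ell$ to be a small multiple of $n^{-1/(2\beta+d-2)}$ and apply Step 2. ∎

### 7.6 The proof of Proposition 2.3

*Step 1. Attainable gradients.* Let $\gamma\in\mathcal Q(M)$, and write $u_\varphi$ for the solution with boundary value $\varphi\in C^\infty(\partial U)$. We claim that for $x_0\in\Gamma$ the linear map $\varphi\mapsto\nabla u^+_\varphi(x_0)$ is onto $\mathbb R^d$.

For a flat interface, there is a piecewise linear solution with any prescribed upper gradient. Use its values on the unit sphere as boundary data for the rescaled conductivity $\gamma(x_0+r\,\cdot)$. As $r\to0$, these solutions converge to the piecewise linear one in $H^1$. By (R1), their upper gradients at the center converge too. So solutions in small balls about $x_0$ attain a dense set of gradients.

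A solution that vanishes on an open set vanishes in a whole cell. It is then weakly harmonic across the adjacent interfaces, and so it vanishes everywhere. This unique continuation property implies the Runge property [1, Chapter 7]: solutions in a ball $B\Subset U$ are $L^2(B)$ limits of solutions in $U$. By (R1), the gradients at $x_0$ converge as well. The range of our map is thus a dense subspace, which proves the claim.

The map $\varphi\mapsto\nabla u_\varphi(x_0)$ is also onto for $x_0\in\partial U$. Indeed, the tangential gradient is arbitrary, and a $\varphi$ with a strict maximum at $x_0$ gives a nonzero normal gradient by Hopf's lemma. Note also that on $\Gamma$ the gradients $\nabla u^+$ and $\nabla u^-$ vanish at the same points.

*Step 2. Part (i).* We recall the classical argument (see [3]) showing that such an $f$ produces no critical point $x$ inside a cell. Put $t=u(x)$. The sets $\{f>t\}$ and $\{f<t\}$ are arcs, so the maximum principle shows that $\{u>t\}$ and $\{u<t\}$ are connected in $\bar U$. Near a critical point, $u-t$ has at least four sectors of alternating sign. This contradicts the Jordan curve theorem.

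Now suppose that $\nabla u^+(x_0)=0$ at some $x_0\in\Gamma$. By Step 1, choose $\varphi_1,\varphi_2$ whose solutions have independent upper gradients at $x_0$. For $x$ near $x_0$ in the upper cell, there are small $t_1,t_2$ with
$$\nabla(u+t_1u_{\varphi_1}+t_2u_{\varphi_2})(x)=0.$$
The function $f+t_1\varphi_1+t_2\varphi_2$ still has exactly two critical points. This contradicts the previous paragraph.

On $\partial U$, the gradient is nonzero by the assumption on $f$ and Hopf's lemma. Compactness (R3) makes these lower bounds uniform over $\mathcal Q(M)$.

*Step 3. Part (ii).* Openness follows from (R1). By Step 1 and compactness, there are $\varphi_1,\dots,\varphi_N$ whose solutions have gradients spanning $\mathbb R^d$ at every point of $\Gamma\cup\partial U$. Put $u_t=u+\sum_jt_ju_{\varphi_j}$.

The pairs $(x,t)\in(\Gamma\cup\partial U)\times\mathbb R^N$ at which the one-sided gradient of $u_t$ vanishes form a $C^1$ manifold of dimension $N-1$. Its projection to $\mathbb R^N$ is a null set.

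The pairs $(x,t)\in\Gamma\times\mathbb R^N$ with $\nabla_\Gamma u_t(x)=0$ form a $C^1$ manifold of dimension $N$. At regular values $t$ of its projection, all poles are nondegenerate. By Sard's theorem, almost every $t$ satisfies both conditions.

*Step 4. Parts (iii) and (iv).* Let $\gamma_0\equiv1$ for (iii), and let $\gamma_0\in\mathcal P(M_0)$ for (iv). Denote its voltage by $u_0$. Choose a small ball $B$, compactly contained in a cell, on which $u_0$ is the last function of a smooth coordinate system.

For (iii), let $\Omega\Subset B$ be a round ball in these coordinates. Then $u_0|_{\partial\Omega}$ has two critical points, both nondegenerate. By (R1), the conductivity $1+k\chi_\Omega$ has the required properties for small $k\ne0$.

For (iv), let $\Omega\Subset B$ be, in these coordinates, a smooth convex body with a flat top face in a level set $\{u_0=t\}$. Let $\nu$ be the outer normal of $\Sigma=\partial\Omega$, so that $\partial_\nu u_0>0$ on the face. Choose a smooth $\chi:\Sigma\to[0,1]$ supported in the face and equal to $1$ on a nonempty open set.

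For small $h\in C^\beta(\Sigma)$, put $\Phi_h=\mathrm{id}+\mathrm{Ext}(h\nu)$. Here $\mathrm{Ext}$ is a bounded linear extension to $C^\beta$ fields supported in $B$. Let $u_{h,k}$ be the voltage of
$$\gamma_{h,k}=\big(\gamma_0(1+k\chi_\Omega)\big)\circ\Phi_h^{-1}.$$
The pulled-back equation has a fixed interface, and its coefficients depend smoothly on $(h,k)$ in the piecewise $C^{\beta-1}$ norm. By (R1), $u_{h,k}\circ\Phi_h$ depends smoothly on $(h,k)$ in the piecewise $C^\beta$ norm. So
$$\Psi(h,k)=(1-\chi)h+\chi\,\big(u_{h,k}\circ\Phi_h|_\Sigma-t\big)$$
is a smooth map into $C^\beta(\Sigma)$, with $\Psi(0,0)=0$.

Since $u_{h,0}=u_0$, the derivative $\partial_h\Psi(0,0)$ is multiplication by the smooth positive function $1-\chi+\chi\,\partial_\nu u_0$. The implicit function theorem gives a small $h(k)$ with $\Psi(h(k),k)=0$ for small $k$. The voltage of $\gamma_{h(k),k}$ then equals $t$ on $\Phi_{h(k)}(\{\chi=1\})$, so there is a facet. For small $k\ne0$, this conductivity belongs to some $\mathcal P(M)$. ∎
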